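\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\lQ}{\underline{Q}}
\newcommand{\lV}{\underline{V}}
\newcommand{\oQ}{\overline{Q}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Horizon-free actor-critic for entropy regularised MDPs]{A horizon-free actor-critic method for linearly realisable entropy regularised MDPs in general spaces}
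\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study learning from sampled trajectories in discounted, entropy regularised MDPs on Polish spaces whose soft state-action value functions are linear in $N$ known features.
Episodes start from a fixed distribution and end with probability $1-\gamma$ after each step.
Given a bound $B$ on the optimal state-action values and on the total reward (the latter is vacuous for non-negative costs), we construct an actor-critic method with replay whose regret over $K$ episodes is $\tilde O(B(N\sqrt K+N^6))$ with high probability.
Apart from the scale $B$, the horizon $1/(1-\gamma)$ enters only through logarithms, and no coverage or concentrability is needed.
The running time is polynomial provided that Gibbs distributions on the action space can be normalised and sampled, as they can for finitely many actions.
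The same bound holds for unregularised linear MDPs with finitely many actions, both discounted and of stochastic shortest path type with costs bounded away from zero.
There the leading term is minimax optimal up to logarithms, and the horizon-free bounds previously known to us came from computationally inefficient algorithms.
\end{abstract}

\maketitle

\section{Introduction}

A reinforcement learning (RL) agent has to find a policy of low cumulative cost from the trajectories that it generates itself.
Actor-critic methods divide this task between a critic, which fits a value function by temporal difference (TD) learning, and an actor, which improves the policy against the fitted values.
With entropy regularisation the natural actor is policy mirror descent \cite{lan,fisher}, whose iterates are Gibbs distributions and make sense on any action space.

Zorba, \v{S}i\v{s}ka and Szpruch \cite{zss} analyse such a method on Polish state and action spaces, assuming that the soft $Q$-function of every policy is linear in $N$ features.
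They work with exact integrals, started from a distribution that excites every feature, and they leave the sample-based problem open.
With samples the agent must also explore.
The central question then becomes how the cost of learning depends on the dimension $N$ and on the effective horizon $H=1/(1-\gamma)$.

For finite MDPs a long horizon is known to cost almost nothing once the scale of the value function is fixed \cite{jiang,zjd}.
Regret bounds that depend on $H$ only through logarithms are called \emph{horizon-free}.
For linear MDPs, the available horizon-free algorithms are not computationally efficient, while the efficient ones pay a power of $H$.
This paper removes that trade-off for discounted problems, and it obtains the optimal power of $N$ in the leading term.

\subsection{Related works}
The population dynamics of mirror descent actor-critic in general spaces are treated in \cite{zssflow,zss}.
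Recent sample-based analyses of regularised actor-critic \cite{labbi,clsw} concern finite MDPs under exploration assumptions.

For linear MDPs, optimistic least-squares value iteration goes back to \cite{jin}.
Variance-weighted regression attains the optimal dimension dependence in time-inhomogeneous problems \cite{hzzg,voql}, with bounds that are polynomial in the horizon.
The bounds for optimistic policy optimisation are also polynomial in the horizon \cite{cassel,mnv,lin}; among these, \cite{mnv} treats discounted problems.

The closest results are those of Chen, Jain and Luo \cite{cjl} for linear stochastic shortest path (SSP) problems, which improve on \cite{vial}.
Discounting is the special case of SSP in which every step terminates with probability $1-\gamma$.
In our notation they obtain regret $\tilde O(B\sqrt{N^3HK})$ efficiently and $\tilde O(BN^{3.5}\sqrt K)$ inefficiently, against the lower bound $\Omega(BN\sqrt K)$ of \cite{min}.
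Zhang, Lee, Chen and Du \cite{zlcd} prove a horizon-free bound for episodes of fixed length, again with an inefficient algorithm.
Efficient horizon-free algorithms exist for linear \emph{mixture} MDPs \cite{zg,zhzzg}, where the entire kernel has only $N$ unknown parameters.

Several of our ingredients have precedents.
Weighting samples by their inverse uncertainty appears in \cite{hzzgcor,zg}, and our weights are an online form of $\ell_1$ Lewis weights \cite{cp}.
Lemma~\ref{lem:bernstein} is a variant of an inequality in \cite{zhzzg}, proved by the method of Pinelis \cite{pinelis}.
Multiplicative exploration bonuses are used in \cite{cassel,mnv}, reference functions in \cite{zzj} and rare switching in \cite{aps}.
Acting on the best of several critics is generalised policy improvement \cite{barreto}.

\subsection{Contributions}
\begin{itemize}
\item We show that, unless the reference measure is a point mass, the realisability assumption of \cite{zss} holds exactly when the MDP is linear (Theorem~\ref{thm:rigidity}).
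\item Under realisability and a known value scale $B$ (Assumption~\ref{as:scale}), we obtain regret $\tilde O(B(N\sqrt K+N^6))$ from a fixed initial distribution, uniformly in the regularisation strength (Theorem~\ref{thm:regret}).
The algorithm needs polynomially many arithmetic operations, Gibbs normalisations and Gibbs samples.
\item The bound also holds without regularisation for linear MDPs with finitely many actions, including SSP with costs bounded away from zero (Corollary~\ref{cor:ssp}).
As far as we know, this is the first polynomial-time horizon-free algorithm for these models.
It also lowers the factor $N^{3.5}$ in the leading term of \cite{cjl} to the optimal $N$.
\end{itemize}
The main new idea is a way to use an empirical actor-critic iteration that need not converge.
Its iterates have small variance along past trajectories \emph{on average over the iteration}.
We show that this average bound is enough to make their pointwise minimum an optimistic critic.

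\subsection{Entropy regularised Markov Decision Processes}
Notation is collected in Appendix~\ref{app:notation}.
Let $S$ and $A$ be Polish spaces, $P$ a transition kernel from $S\times A$ to $S$, $c\in B_b(S\times A)$ a cost and $\gamma\in(0,1)$.
Write $P_\gamma=\gamma P$ and $H=1/(1-\gamma)$.
Fix $\tau>0$ and a reference measure $\mu\in\mathcal P(A)$ that is not a point mass.
A policy $\pi$ has value functions
\[
V^\pi(s)=\mathbb E^\pi_s\sum_{n\ge0}\gamma^n\big(c(s_n,a_n)+\tau\KL(\pi|\mu)(s_n)\big),\qquad Q^\pi=c+P_\gamma V^\pi .
\]
For $Q\in B_b(S\times A)$ define the soft minimum and the Gibbs policy
\[
\V[Q](s)=-\tau\ln\int_A e^{-Q(s,a)/\tau}\mu(da),\qquad \pi[Q](da|s)=e^{(\V[Q](s)-Q(s,a))/\tau}\mu(da),
\]
and let $\Pi_\mu$ be the set of all Gibbs policies.
For $\pi\in\Pi_\mu$,
\begin{equation}\label{eq:gibbs}
\pi Q+\tau\KL(\pi|\mu)=\V[Q]+\tau\KL(\pi|\pi[Q]).
\end{equation}
Hence $\V[Q]$ is the minimum of the left-hand side over $\pi$.
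In particular $\V$ is monotone and concave, and it commutes with adding a function of $s$.

We use two facts from \cite{fisher}.
First, for $\pi\in\Pi_\mu$, the function $V^\pi$ is the only bounded solution of $V=\pi(c+P_\gamma V)+\tau\KL(\pi|\mu)$.
Second, the optimal value functions are bounded, the policy $\pi[Q^*]$ is optimal, and
\begin{equation}\label{eq:bellman}
Q^*=c+P_\gamma V^*,\qquad V^*=\V[Q^*].
\end{equation}
We also allow $\tau=0$ when $A$ is finite.
Then $\V[Q]=\min_aQ(\cdot,a)$, the policy $\pi[Q]$ is greedy, and all terms $\tau\KL$ are zero.

The agent knows neither $P$ nor $c$, and it plays $K$ episodes.
Episode $k$ starts at a state $x_k\sim\rho$, drawn independently of the past.
Steps are numbered $t=1,2,\dots$ across episodes.
At step $t$ the agent draws $a_t\sim\pi_t(\cdot|s_t)$ and observes $c_t=c(z_t)$, where $z_t=(s_t,a_t)$.
With probability $\gamma$ it moves to $s_{t+1}=s_t'\sim P(\cdot|z_t)$.
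Otherwise $s_t'$ is a terminal state $\partial$ and the episode ends.
Every function on $S$ is extended by zero at $\partial$, so that $f(s_t')$ has conditional mean $P_\gamma f(z_t)$.
The regret is
\[
\mathrm{Reg}_K=\sum_t\big(c_t+\tau\KL(\pi_t|\mu)(s_t)\big)-\sum_{k=1}^KV^*(x_k),
\]
where the first sum runs over all steps of the $K$ episodes.

\section{Realisability and Weighted Temporal Difference}\label{sec:td}

Let $\phi:S\times A\to\mathbb R^N$ be a known measurable feature map, and let $\mathcal F=\{\inner{\theta}{\phi}:\theta\in\mathbb R^N\}$.
We call the MDP \emph{linear} if $c\in\mathcal F$ and $Pf\in\mathcal F$ for every $f\in B_b(S)$.

\begin{assumption}\label{as:phi}
The features satisfy $|\phi|_2\le1$ everywhere.
\end{assumption}

\begin{assumption}[Realisability]\label{as:real}
Either $\tau>0$ and $Q^\pi\in\mathcal F$ for every $\pi\in\Pi_\mu$, or $\tau=0$, $A$ is finite and the MDP is linear.
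\end{assumption}

\begin{assumption}[Value scale]\label{as:scale}
A number $B>0$ is known such that $\|Q^*\|\le B$ and some measurable $\zeta:S\to[0,B]$ satisfies $c^-(s,a)+P_\gamma\zeta(s,a)\le\zeta(s)$ for all $(s,a)$.
\end{assumption}

The function $\zeta$ need not be known.
It certifies that no policy collects an expected total reward $\sum c^-$ above $B$.
For non-negative costs one takes $\zeta=0$, and then only the \emph{optimal} values are constrained.
For costs in $[0,1]$ the choice $B=H$ is always valid, but $B$ may be far smaller.

\begin{theorem}\label{thm:rigidity}
Let $\tau>0$ and let $\mu$ not be a point mass.
Then $Q^\pi\in\mathcal F$ for every $\pi\in\Pi_\mu$ if and only if the MDP is linear.
\end{theorem}
The proof is in Appendix~\ref{app:rigidity}.

From now on we divide $c$ and $\tau$ by $B$, so that $B=1$ and $\|c\|\le2$.
By Theorem~\ref{thm:rigidity} and the equivalence of norms on $\mathcal F$, there is $R\ge1$ such that for all $f\in B_b(S)$,
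\begin{equation}\label{eq:linear}
c=\inner{\theta_c}{\phi},\quad |\theta_c|_2\le R,\qquad P_\gamma f=\inner{\psi(f)}{\phi},\quad|\psi(f)|_2\le R\|f\|.
\end{equation}
Such an $R$ can be read off from the features alone, and we take it as known.
It enters our bounds only logarithmically.
If $\int\phi\phi^\top d\beta\succeq\lambda_\beta I$ for some probability measure $\beta$, as assumed in \cite{zss}, then $R=2\lambda_\beta^{-1/2}$ works.
The agent never samples from $\beta$.

Taking $f=1$ in \eqref{eq:linear} shows that $\phi$ never vanishes.
With $\phi_t=\phi(z_t)$, set
\begin{equation}\label{eq:weights}
\Lambda_0=R^{-2}I,\qquad u_t=\min\{1,|\phi_t|_{\Lambda_{t-1}^{-1}}\},\qquad \Lambda_t=\Lambda_{t-1}+u_t^{-1}\phi_t\phi_t^\top .
\end{equation}

\begin{definition}
After $n$ steps, the weighted least-squares TD update of $V\in B_b(S)$ and the residual of $f\in B_b(S)$ are
\[
\hat\theta_n(V)=\Lambda_n^{-1}\sum_{t\le n}\frac{\phi_t}{u_t}\big(c_t+V(s_t')\big),\qquad
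\mathcal E_n(f)=\min_{\vartheta\in\mathbb R^N}\Big\{\sum_{t\le n}\big(f(s_t')-\inner{\vartheta}{\phi_t}\big)^2+R^{-2}|\vartheta|_2^2\Big\}.
\]
\end{definition}

The residual is an observable substitute for the quadratic variation
\[
\W_n(f)=\sum_{t\le n}\varepsilon_t(f)^2,\qquad \varepsilon_t(f)=f(s_t')-P_\gamma f(z_t).
\]
The weights \eqref{eq:weights} involve no value function and no variance estimate.
The next two lemmas explain why they are useful.

\begin{lemma}\label{lem:weights}
Under Assumption~\ref{as:phi} the following hold.
\begin{enumerate}
\item[(i)] $|\phi_t|_{\Lambda_n^{-1}}\le u_t$ for $t\le n$.
\item[(ii)] $\sum_{t\le n}u_t\le2\ln(\det\Lambda_n/\det\Lambda_0)\le4N\ln(R(1+n))$.
\item[(iii)] If $m<t$ and $\det\Lambda_{t-1}\le2\det\Lambda_m$, then $\min\{1,|\phi_t|_{\Lambda_m^{-1}}\}\le2u_t$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:bernstein}
Let $(\varepsilon_t)$ be real martingale differences with $|\varepsilon_t|\le20$.
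Let the vectors $y_t$ and the positive definite matrices $\Sigma_t$ be predictable, with $\Sigma_{t+1}\succeq\Sigma_t$ and $|y_t|_{\Sigma_t^{-1}}\le1$.
Fix $\eta\in(0,1/20]$ and $\iota>0$.
With probability at least $1-3e^{-\iota}$, for all $n$,
\[
\Big|\sum_{t\le n}y_t\varepsilon_t\Big|_{\Sigma_n^{-1}}\le2\eta\sum_{t\le n}\varepsilon_t^2+\frac{3\iota}{\eta}.
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:td}.

For a fixed $V$, the error of the critic at $z$ is therefore of order $|\phi(z)|_{\Lambda_n^{-1}}\sqrt{1+\W_n(V)}$, up to logarithms.
The truncated widths $u_t$ sum to $\tilde O(N)$.
The task is thus to keep $\W_n$ of the order of the number of episodes, rather than the number of steps, for the functions that the algorithm computes.

\section{Single loop actor-critic with replay}\label{sec:inner}

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$.
Let $T=K\lceil H\ln(2K/\delta)\rceil$ and
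\begin{equation}\label{eq:params}
\begin{gathered}
\ell=\ln(C_0NRHT/\delta),\qquad J=\lceil10HT\rceil,\qquad M=\lceil K/N^2+C_0^4N^8\ell^3\rceil,\\
\sigma=N\sqrt{M\ell},\qquad\alpha=C_0^2\sigma .
\end{gathered}
\end{equation}
These choices give
\begin{equation}\label{eq:relations}
K\le N^2M,\qquad N^3\ell\alpha\le M .
\end{equation}
Given the first $n$ transitions and a level $\nu\in\{2,4\}$, put $w=|\phi|_{\Lambda_n^{-1}}$ and $b=\min\{1,\alpha w\}$.
Our critics have the form
\begin{equation}\label{eq:critic}
Q(\cdot\,;\theta,\kappa)=(1-b)\clip_5\big(\inner{\theta}{\phi}+\kappa w\big)-\nu b .
\end{equation}
The term $\kappa w$ is \emph{pessimistic}: it covers the estimation error of the current iterate.
The term $b$ is \emph{optimistic}: with probability $b$ the agent imagines that it stops at the favourable cost $-\nu$.
Only $\theta$ and $\kappa$ change during the iteration.

\begin{algorithm}[H]
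\caption{Actor-critic on the stored transitions}\label{alg:inner}
\begin{algorithmic}[1]
\small
\REQUIRE The first $n$ transitions, a level $\nu$, a reference function $U$
\STATE $Q^0\gets5$
\FOR{$j=0,\dots,J-1$}
\STATE $\pi^j\gets\pi[Q^j]$ and $V^j\gets\pi^jQ^j+\tau\KL(\pi^j|\mu)=\V[Q^j]$
\STATE $\theta^j\gets\hat\theta_n(V^j)$ and $\kappa^j\gets C_0\sigma\big(1+\mathcal E_n(V^j-U)/M\big)$
\STATE $Q^{j+1}\gets Q(\cdot\,;\theta^j,\kappa^j)$
\ENDFOR
\STATE $\bar\theta\gets J^{-1}\sum_{j<J}\theta^j$ and $\bar\kappa\gets J^{-1}\sum_{j<J}\kappa^j$
\RETURN $\lQ=\min_{0\le j\le J}Q^j$ and $\oQ=Q(\cdot\,;\bar\theta,\bar\kappa)$
\end{algorithmic}
\end{algorithm}

Line 3 is the mirror descent update of \cite{zss} at the full step size $1/\tau$, and line 4 makes one least-squares TD update per policy update.
Equivalently, the loop is a corrected soft least-squares value iteration.
The empirical Bellman operator need not be monotone or contractive, and we do not claim that the $Q^j$ converge.

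\subsection{Stability}
Write $\lV=\V[\lQ]$ and
\[
\T_{b,\nu}Q=(1-b)\min\{5,\,c+P_\gamma\V[Q]\}-\nu b .
\]
This operator uses the true kernel, so it is monotone.

\begin{definition}
A call of Algorithm~\ref{alg:inner} is \emph{calibrated} if $|\inner{\theta^j}{\phi}-c-P_\gamma V^j|\le\kappa^jw$ on $S\times A$ for all $j<J$.
It is \emph{stable} if in addition $2\bar\kappa\le\alpha$.
\end{definition}

Stability constrains only the average of the $\kappa^j$, so individual iterates may be very pessimistic.
Even so, their minimum has the two properties that one usually seeks from an optimistic fixed point.

\begin{lemma}\label{lem:sandwich}
Let Assumptions~\ref{as:phi}--\ref{as:scale} hold.
A calibrated call satisfies
\begin{equation}\label{eq:calibrated}
\lQ\ge\T_{b,\nu}\lQ,\qquad c+P_\gamma\lV\ge-\nu-1,\qquad Q^{j+1}\le c+P_\gamma V^j+2\kappa^jw+7b .
\end{equation}
A stable call also satisfies
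\begin{equation}\label{eq:stable}
\oQ\le\T_{b,\nu-1}\oQ+10/J,\qquad \lQ\le\oQ\le Q^*+1/T .
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:sandwich}.

To bound $\bar\kappa$, let $k_n$ be the number of episodes that contain one of the first $n$ steps, and put
\[
\Delta_t=\big(\pi_tQ^*+\tau\KL(\pi_t|\mu)-V^*\big)(s_t)\ge0,\qquad\mathcal R_n=\sum_{t\le n}\Delta_t .
\]
Appendix~\ref{app:technical} defines a deterministic class $\mathcal Q$, which contains every $Q^j$ and every $\oQ$, and an event $\Omega$ of probability at least $1-\delta/2$.

\begin{lemma}\label{lem:energy}
Let Assumptions~\ref{as:phi}--\ref{as:scale} hold.
On $\Omega$ the following is true for all $n\le T$.
If $Q^0,\dots,Q^J\in\mathcal Q$ and $V^j=\V[Q^j]$ satisfy $Q^{j+1}\le c+P_\gamma V^j+e^j$ with functions $e^j\ge0$, then
\[
\frac1J\sum_{j<J}\W_n(V^j-V^*)\lesssim\sum_{k\le k_n}\max_j(V^*-V^j)^+(x_k)+\mathcal R_n+\frac1J\sum_{j<J}\sum_{t\le n}e^j(z_t)+N^2\ell .
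\]
\end{lemma}
The proof, in Appendix~\ref{app:energy}, telescopes once in $j$ and once in $t$.
Only boundary terms at the ends of episodes survive, which is why no power of $H$ appears.

\section{Online actor-critic}\label{sec:online}

Algorithm~\ref{alg:outer} acts with the Gibbs policy of $\lQ$ and calls Algorithm~\ref{alg:inner} whenever $\det\Lambda_t$ has doubled.
During the first $M$ episodes it is more optimistic than later on.
The regret of this first phase then certifies that all later critics are accurate under $\rho$, which makes them good reference functions.

\begin{algorithm}[H]
\caption{Online learning}\label{alg:outer}
\begin{algorithmic}[1]
\small
\STATE $\nu\gets4$, $U\gets0$, $m\gets0$; obtain $(\lQ,\oQ)$ from Algorithm~\ref{alg:inner} with $n=0$
\FOR{$t=1,2,\dots$ until $K$ episodes have ended}
\STATE Draw $a_t$ from $\pi_t=\pi[\lQ]$, observe $c_t$ and $s_t'$, and update $\Lambda_t$ by \eqref{eq:weights}
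\STATE If episode $M$ has just ended, set $\nu\gets2$
\IF{$\det\Lambda_t>2\det\Lambda_m$ or episode $M$ has just ended}
\STATE $m\gets t$; obtain $(\lQ,\oQ)$ from Algorithm~\ref{alg:inner} with $n=t$ and the current $\nu$ and $U$
\STATE If $\nu=2$, set $U\gets\V[\oQ]$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Stability}
Since $\|\lQ\|\le5$, every policy played satisfies $\tau\KL(\pi_t|\mu)\le10$.
The relative entropy is therefore bounded by construction.
What needs proof is that the pessimistic corrections do not outweigh the bonus.

\begin{theorem}\label{thm:stable}
Let Assumptions~\ref{as:phi}--\ref{as:scale} hold.
On $\Omega$, every call that Algorithm~\ref{alg:outer} makes at a time $n\le T$ is stable.
\end{theorem}
The proof is in Appendix~\ref{app:stable}.

\subsection{Convergence}
We state the main result in the original units of cost.

\begin{theorem}\label{thm:regret}
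Let Assumptions~\ref{as:phi}--\ref{as:scale} hold.
There is an absolute constant $C$ such that, for every $\gamma\in(0,1)$, $\rho\in\mathcal P(S)$ and $K\ge1$, with probability at least $1-\delta$ Algorithm~\ref{alg:outer} finishes within $T$ steps and
\begin{equation}\label{eq:regret}
\mathrm{Reg}_K\le CB\big(N\sqrt K\,\ell^{3/2}+N^6\ell^3\big).
\end{equation}
Here $\ell=O\big(\ln\frac{2NRK}{(1-\gamma)\delta}\big)$.
On the same event the policy changes $O(N\ell)$ times.
\end{theorem}
The proof is in Appendix~\ref{app:regret}.

\begin{remark}[Computation]
Each of the $O(N\ell)$ calls solves $O(J)$ linear systems of size $N$ and evaluates $O(JT)$ soft minima.
Each step draws one Gibbs sample, and one evaluation of $\lQ$ costs $O(JN+N^2)$ operations.
The number of arithmetic operations, Gibbs normalisations and Gibbs samples is thus polynomial in $N$, $H$, $K$ and $\ln(R/\delta)$.
For finite $A$ the Gibbs operations are sums of $|A|$ terms.
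The interaction itself lasts $HK$ steps on average.
\end{remark}

\begin{remark}[Optimality]
For $\tau=0$ and $\gamma\ge1/2$, the term $BN\sqrt K$ cannot be improved beyond logarithms.
Let an action $a\in\{\pm1\}^d$ at the initial state lead with probability $\frac14+\inner{\vartheta}{a}$ to a state that pays one unit of reward once.
Let every other transition lead to an absorbing state of zero cost.
This is a linear MDP with $N=d+3$ and $B=1$.
Its expected regret is $\gamma$ times that of a Bernoulli linear bandit, which is $\Omega(d\sqrt K)$ in the worst case once $K$ exceeds a constant multiple of $d^2$ \cite{zgs}.
We make no claim of optimality for a fixed $\tau>0$.
\end{remark}

The proof uses discounting in only two places, so it extends to the model of \cite{vial,cjl}.
There $P_\gamma$ is replaced by a sub-probability kernel whose missing mass is the probability of reaching the goal.

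\begin{corollary}[Linear SSP]\label{cor:ssp}
Let $\tau=0$, let $A$ be finite and let Assumption~\ref{as:phi} hold.
Replace $P_\gamma$ by any sub-probability kernel for which \eqref{eq:bellman} and \eqref{eq:linear} hold.
Suppose that, after scaling to $B=1$, we have $\|Q^*\|\le1$ and $c\ge c_{\min}$ for a known $c_{\min}>0$.
Run Algorithm~\ref{alg:outer} with $H=19/c_{\min}$ and the least integer $T$ such that $c_{\min}T>K+C(N\sqrt K\ell^{3/2}+N^6\ell^3)$.
Then, with probability at least $1-\delta$, it finishes within $T$ steps and \eqref{eq:regret} holds, with $\ell=O\big(\ln\frac{2NRK}{c_{\min}\delta}\big)$.
\end{corollary}
The proof is in Appendix~\ref{app:ssp}.

\section{Conclusion and future directions}
Under linear realisability and a known value scale, an entropy regularised MDP in general spaces can be learned from its own trajectories with regret that is polylogarithmic in the horizon.
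The computation is polynomial, given the Gibbs operations that a mirror descent actor already needs.

Several questions remain.
Our method replays stored data and takes full mirror descent steps, and we do not know whether an incremental TD critic can match it.
The additive term $N^6$ is unlikely to be sharp.
Finally, averaging over the iteration relies on stationarity, so the result does not cover the fixed-length episodes of \cite{zlcd}.

\appendix

\section{Notation}\label{app:notation}
For a Polish space $E$, we write $\mathcal P(E)$ for its Borel probability measures and $B_b(E)$ for its bounded measurable functions, with supremum norm $\|\cdot\|$.
We set $Pf(z)=\int f(s')P(ds'|z)$, $\pi F(s)=\int F(s,a)\pi(da|s)$ and $\KL(\pi|\pi')(s)=\KL(\pi(\cdot|s)|\pi'(\cdot|s))$.
A function of $s$ is also regarded as a function of $(s,a)$.
Further, $|y|_\Sigma=(y^\top\Sigma y)^{1/2}$, $x^\pm=\max\{\pm x,0\}$, and $\clip_r$ is the projection onto $[-r,r]$.

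In Lemma~\ref{lem:energy} and in the proofs, the constants implied by $\lesssim$ and $O(\cdot)$ are absolute and \emph{do not depend on $C_0$}.
The symbol $\tilde O$ hides powers of $\ell$.
A time $n$ ranges over $0$ and the steps that are actually played.

\section{Technical Details}\label{app:technical}

\begin{lemma}[Comparison]\label{lem:comparison}
Let $b:S\times A\to[0,1]$ be measurable, $\nu\in[0,4]$, $\epsilon\ge0$ and $\|Q\|,\|Q'\|\le5$.
If $Q\ge\T_{b,\nu}Q$ and $Q'\le\T_{b,\nu}Q'+\epsilon$, then $Q'\le Q+H\epsilon$.
\end{lemma}
\begin{proof}
Let $d=\sup(Q'-Q)^+$.
Then $\V[Q']\le\V[Q]+d$, so $\T_{b,\nu}Q'\le\T_{b,\nu}Q+\gamma d$.
Hence $d\le\gamma d+\epsilon$.
\end{proof}

Let $\mathcal Q$ consist of the constants $0$ and $5$ and of all functions \eqref{eq:critic} with $\nu\in\{2,4\}$, $w=|L\phi|_2$ and $b=\min\{1,\alpha w\}$, where
\[
L\in\mathbb R^{N\times N},\quad|L|_{\mathrm{op}}\le R,\qquad|\theta|_2\le7RT,\qquad0\le\kappa\le C_0\sigma(1+100T).
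\]
Let $\mathcal V=\{\V[Q]:Q\in\mathcal Q\}$.
All these functions are bounded by $5$.

For $n\le T$ and $\|V\|,\|U\|\le5$, Lemma~\ref{lem:weights}(i) gives $|\hat\theta_n(V)|_2\le R|\hat\theta_n(V)|_{\Lambda_n}\le7RT$.
Also $\mathcal E_n(V-U)\le100T$.
Taking $L=\Lambda_n^{-1/2}$ shows that every $Q^j$ and every $\oQ$ lies in $\mathcal Q$.

The class has $O(N^2)$ parameters.
Their ranges and their Lipschitz constants in supremum norm are $e^{O(\ell)}$, and $\V$ is non-expansive.
Therefore $\mathcal Q$ and $\mathcal V$ contain $1/T$-nets of cardinality $e^{O(N^2\ell)}$.

Let $\lQ_t$ be the critic used at step $t$, let $\lV_t=\V[\lQ_t]$, and let $t_k$ be the first step of episode $k$.
Define
\begin{gather*}
\xi_t(F)=F(z_t)-\pi_tF(s_t),\qquad Z_n(f)=\Big|\sum_{t\le n}u_t^{-1}\phi_t\,\varepsilon_t(f)\Big|_{\Lambda_n^{-1}},\\
\W_n^*=\sum_{t\le n}\big(\xi_t(Q^*)^2+\varepsilon_t(V^*)^2\big),\qquad G_k=(V^*-\lV_{t_k}+1/T)^+,\qquad g=\frac1M\sum_{k\le M}G_k .
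\end{gather*}
The function $g$ is used only when $k_n>M$.
Put $\Psi(x)=(x+11)^2$, so that $2\le\Psi'\le42$ on $[-10,10]$.
For functions $F_t$ on $S\times A$ and $f_t$ on $S$ bounded by $10$, consider the inequality
\begin{equation}\label{eq:master}
\begin{aligned}
\frac12\sum_{t\le n}\big(\xi_t(F_t)^2+\varepsilon_t(f_t)^2\big)\le{}&\sum_{t\le n}\big(\Psi(f_t(s_t'))-\Psi(\pi_tF_t(s_t))\big)\\
&+42\sum_{t\le n}(F_t-P_\gamma f_t)^+(z_t)+O(\iota).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:event}
There is an event $\Omega$ of probability at least $1-\delta/2$ on which the following hold for all $n\le T$, $Q\in\mathcal Q$ and $V,U\in\mathcal V$.
\begin{enumerate}
\item[(E1)] Inequality \eqref{eq:master} holds with $\iota=\ell$ when $(F_t,f_t)$ is $(Q^*-\lQ_t,V^*-\lV_t)$, $(-Q^*-\zeta,-V^*-\zeta)$ or $(-\zeta,-\zeta)$.
It holds with $\iota=N^2\ell$ for $(Q-Q^*,V-V^*)$.
\item[(E2)] $Z_n(V-V^*)\lesssim\sigma\big(1+\W_n(V-V^*)/M\big)$.
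\item[(E3)] $Z_n(V^*)+|\sum_{t\le n}\varepsilon_t(V^*)|+|\sum_{t\le n}\xi_t(Q^*)|\lesssim\sigma\big(1+\W_n^*/(N^2M)\big)$.
\item[(E4)] $\W_n(V-U)\lesssim\mathcal E_n(V-U)+N^2\ell$.
\item[(E5)] If $k_n>M$, then $M\int g\,d\rho\lesssim\sum_{k\le M}G_k(x_k)+\ell$ and $\sum_{M<k\le k_n}g(x_k)\lesssim K\int g\,d\rho+\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
For functions chosen before step $t$, the variable $\xi_t$ is centred given the history up to $s_t$, and $\varepsilon_t$ is centred given the history up to $a_t$.
The latter history determines $\phi_t$, $u_t$ and $\Lambda_t$.

We prove each statement for fixed or predictable functions.
For the statements that are uniform over $\mathcal Q$ and $\mathcal V$, we take a union bound over the nets, with $\iota=O(N^2\ell)$ in Lemma~\ref{lem:bernstein}.
Moving the functions by $1/T$ changes each sum below by $O(1)$.
It also changes $Z_n$ by $O(1)$, by Lemma~\ref{lem:weights}(i).
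The bounds therefore pass from the nets to the classes.

Lemma~\ref{lem:bernstein} in dimension one, with $\eta=1/168$, shows that for predictable $h_t$ with $|h_t|\le42$,
\begin{equation}\label{eq:scalar}
\Big|\sum_{t\le n}h_t\varepsilon_t\Big|\le\frac12\sum_{t\le n}\varepsilon_t^2+O(\iota).
\end{equation}

\emph{(E1).}
Use $\Psi(m+\varepsilon)-\Psi(m)=\varepsilon^2+\Psi'(m)\varepsilon$, and apply \eqref{eq:scalar} to $\xi_t(F_t)$ and to $\varepsilon_t(f_t)$.
This bounds the left-hand side of \eqref{eq:master} by
\[
\sum_{t\le n}\big(\Psi(F_t(z_t))-\Psi(\pi_tF_t(s_t))+\Psi(f_t(s_t'))-\Psi(P_\gamma f_t(z_t))\big)+O(\iota).
\]
Finally, $\Psi(F_t)-\Psi(P_\gamma f_t)\le42(F_t-P_\gamma f_t)^+$.

\emph{(E2) and (E3).}
Apply Lemma~\ref{lem:bernstein} with $y_t=\phi_t/u_t$ and $\Sigma_t=\Lambda_t$, or with $y_t=\Sigma_t=1$ for the scalar sums.
For (E2) take $\eta=\sigma/M$, so that $N^2\ell/\eta=\sigma$.
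For (E3) take $\iota=\ell$ and $\eta=\ell/\sigma=\sigma/(N^2M)$.
Both values of $\eta$ are at most $C_0^{-2}$ by \eqref{eq:relations}.

\emph{(E4).}
Let $f=V-U$.
The minimiser in $\mathcal E_n(f)$ satisfies $|\vartheta|_2\le10R\sqrt T$, and we include a $1/T$-net of this ball in the union bound.
For fixed $\vartheta$ put $d_t=P_\gamma f(z_t)-\clip_{10}\inner{\vartheta}{\phi_t}$.
Then \eqref{eq:scalar} with $h_t=2d_t$ gives
\[
\sum_{t\le n}\big(f(s_t')-\clip_{10}\inner{\vartheta}{\phi_t}\big)^2=\sum_{t\le n}(\varepsilon_t(f)+d_t)^2\ge\frac12\W_n(f)-O(\iota).
\]
Since $\|f\|\le10$, removing the clipping can only increase the left-hand side.

\emph{(E5).}
A variable $X\in[0,1]$ with conditional mean $p$ satisfies $\mathbb Ee^{-X}\le e^{-p/2}$ and $\mathbb Ee^X\le e^{2p}$ conditionally.
The function $G_k\le7$ is determined before $x_k$ is drawn, and $g$ is determined before $x_{M+1}$ is drawn.
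Apply Ville's inequality to the resulting supermartingales for $X=G_k(x_k)/7$ and $X=g(x_k)/7$.

We have excluded a bounded number of events, each of probability at most $3e^{-\ell}\le3\delta/C_0$.
For large $C_0$ their total probability is at most $\delta/2$.
\end{proof}

\section{Proofs of Section~\ref{sec:td}}

\subsection{Proof of Theorem~\ref{thm:rigidity}}\label{app:rigidity}
\begin{proof}
In a linear MDP, $Q^\pi=c+P_\gamma V^\pi\in\mathcal F$.

For the converse, fix $f\in B_b(S)$ and a constant $m\ge2H\|f\|$.
For $\epsilon\in(0,1]$ put $V=V^*+\epsilon(f+m)$ and $Q=c+P_\gamma V$.
Then
\[
V^*\le\V[Q]\le V^*+\gamma\epsilon(\|f\|+m)\le V,
\]
so $0\le V-\V[Q]\le\epsilon(\|f\|+m)$.
We construct a policy whose excess cost fills this gap exactly.

Choose a Borel set $E\subset A$ with $0<\mu(E)<1$.
For $r\in[0,1]$ let $\pi^r=\pi[Q-\tau r1_E]$ and $p_r(s)=\pi^r(E|s)$.
Differentiating in $r$ gives
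\[
\KL(\pi^r|\pi[Q])(s)=\int_0^r x\,p_x(s)(1-p_x(s))\,dx .
\]
The numbers $p_x(s)$ are bounded away from $0$ and $1$, uniformly in $s$, $x$ and $\epsilon$.
For small $\epsilon$ there is therefore a unique $r(s)\in[0,1]$ with
\[
\tau\KL(\pi^{r(s)}|\pi[Q])(s)=V(s)-\V[Q](s).
\]
The map $s\mapsto r(s)$ is measurable, because the divergence is measurable in $s$ and continuous and strictly increasing in $r$.

The policy $\pi(\cdot|s)=\pi^{r(s)}(\cdot|s)$ lies in $\Pi_\mu$, and \eqref{eq:gibbs} gives $\pi Q+\tau\KL(\pi|\mu)=V$.
Hence $V=V^\pi$ and $Q=Q^\pi\in\mathcal F$.
Since also $Q^*\in\mathcal F$, we obtain $Pf+m=(Q-Q^*)/(\gamma\epsilon)\in\mathcal F$.
Using two values of $m$ shows that $1\in\mathcal F$, and so $Pf\in\mathcal F$.
Finally, $c=Q^*-P_\gamma V^*\in\mathcal F$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:weights} and~\ref{lem:bernstein}}\label{app:td}
\begin{proof}[Proof of Lemma~\ref{lem:weights}]
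Part (i) follows from $\Lambda_n\succeq\Lambda_{t-1}$ and $\Lambda_n\succeq\phi_t\phi_t^\top$.

For (ii), the matrix determinant lemma gives
\[
\det\Lambda_t/\det\Lambda_{t-1}=1+u_t^{-1}|\phi_t|^2_{\Lambda_{t-1}^{-1}}\ge1+u_t\ge e^{u_t/2}.
\]
If $\Lambda_{t-1}\preceq t^2I$, then $u_t\ge|\phi_t|_2/t$ and so $\Lambda_t\preceq(t^2+t)I$.
By induction $\Lambda_n\preceq(1+n)^2I$, which proves (ii).

For (iii), the eigenvalues of $\Lambda_m^{-1/2}\Lambda_{t-1}\Lambda_m^{-1/2}$ are at least $1$ and their product is at most $2$.
Hence $\Lambda_{t-1}\preceq2\Lambda_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bernstein}]
The Hessian of $x\mapsto\cosh|x|_2$ is at most $\cosh|x|_2\,I$, and $\cosh|x+rd|_2\le e^{r|d|_2}\cosh|x|_2$ for $r\ge0$.
For a centred random vector $d$ with $|d|_2\le1$, Taylor's formula therefore gives
\[
\mathbb E\cosh|x+d|_2\le\cosh|x|_2\,\mathbb E\big(e^{|d|_2}-|d|_2\big)\le\cosh|x|_2\,\exp(\mathbb E|d|_2^2).
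\]
Let $Y_n=\sum_{t\le n}y_t\varepsilon_t$ and let $v_t$ be the conditional variance of $\varepsilon_t$.
Apply the last display conditionally, with $x=\eta\Sigma_n^{-1/2}Y_{n-1}$ and $d=\eta\Sigma_n^{-1/2}y_n\varepsilon_n$.
Because $\Sigma_n$ increases, it follows that
\[
\cosh\big(\eta|Y_n|_{\Sigma_n^{-1}}\big)\exp\Big(-\eta^2\sum_{t\le n}v_t\Big)
\]
is a supermartingale.
By Ville's inequality, with probability at least $1-2e^{-\iota}$ we have $|Y_n|_{\Sigma_n^{-1}}\le\eta\sum_{t\le n}v_t+\iota/\eta$ for all $n$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{t\le n}(v_t/800-\varepsilon_t^2/400)$ is also a supermartingale.
So with probability at least $1-e^{-\iota}$ we have $\sum_{t\le n}v_t\le2\sum_{t\le n}\varepsilon_t^2+800\iota$ for all $n$.
Combine the two bounds and use $800\eta\le2/\eta$.
\end{proof}

\section{Proofs of Section~\ref{sec:inner}}

\subsection{Proof of Lemma~\ref{lem:sandwich}}\label{app:sandwich}
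\begin{proof}
Put $X^j=c+P_\gamma V^j$ and $Y^j=\inner{\theta^j}{\phi}+\kappa^jw$.
Calibration says that
\begin{equation}\label{eq:XY}
X^j\le Y^j\le X^j+2\kappa^jw .
\end{equation}
If $Q^j\ge-\nu-\zeta$, then Assumption~\ref{as:scale} gives $Y^j\ge X^j\ge-\nu-\zeta\ge-5$, and so $Q^{j+1}\ge-\nu-\zeta$.
By induction this holds for all $j$.
Hence $c+P_\gamma\lV\ge-\nu-1$.
Moreover, the lower clipping is never active, so that
\begin{equation}\label{eq:noclip}
Q^{j+1}=(1-b)\min\{5,Y^j\}-\nu b .
\end{equation}
By \eqref{eq:XY} and monotonicity, $Q^{j+1}\ge\T_{b,\nu}Q^j\ge\T_{b,\nu}\lQ$ for $j<J$.
Also $Q^0=5\ge\T_{b,\nu}\lQ$.
Taking the minimum over the iterates gives $\lQ\ge\T_{b,\nu}\lQ$.
The last inequality in \eqref{eq:calibrated} follows from \eqref{eq:XY}, \eqref{eq:noclip} and $\|X^j\|\le7$.

Now suppose that the call is stable, and let $\bar Y=J^{-1}\sum_{j<J}Y^j\ge-5$.
By concavity of $\min\{5,\cdot\}$,
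\[
\oQ=(1-b)\min\{5,\bar Y\}-\nu b\ge\frac1J\sum_{j=1}^JQ^j\ge\lQ .
\]
By concavity and monotonicity of $\V$,
\[
\frac1J\sum_{j<J}V^j\le\frac1J\sum_{j=1}^JV^j+\frac{10}J\le\V[\oQ]+\frac{10}J .
\]
Averaging \eqref{eq:XY} thus gives $\bar Y\le c+P_\gamma\V[\oQ]+10/J+\alpha w$.
Since $(1-b)\alpha w\le b$, we obtain $\oQ\le\T_{b,\nu-1}\oQ+10/J$.

Finally, $\T_{b,\nu-1}Q^*=Q^*-b(Q^*+\nu-1)\le Q^*$, because $\nu\ge2$ and $\|Q^*\|\le1$.
Lemma~\ref{lem:comparison} gives $\oQ\le Q^*+10H/J\le Q^*+1/T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}
\begin{proof}
Let $F^j=Q^j-Q^*$ and $f^j=V^j-V^*$.
By \eqref{eq:bellman}, $F^{j+1}\le P_\gamma f^j+e^j$.
Since $V^{j+1}\le\pi_tQ^{j+1}+\tau\KL(\pi_t|\mu)$, we also have $\pi_tF^{j+1}(s_t)\ge f^{j+1}(s_t)-\Delta_t$.
Applying (E1) to the pair $(F^{j+1},f^j)$ gives
\[
\frac12\W_n(f^j)\le\sum_{t\le n}\big(\Psi(f^j(s_t'))-\Psi(f^{j+1}(s_t))\big)+42\mathcal R_n+42\sum_{t\le n}e^j(z_t)+O(N^2\ell).
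\]
Average over $j<J$.
Replacing $f^{j+1}$ by $f^j$ changes the average by $O(T/J)=O(1)$, because the difference telescopes in $j$.

For each $j$, the sum $\sum_{t\le n}(\Psi(f^j(s_t'))-\Psi(f^j(s_t)))$ telescopes within episodes.
A finished episode $k$ contributes $\Psi(0)-\Psi(f^j(x_k))\le42(V^*-V^j)^+(x_k)$.
The one possibly unfinished episode contributes $O(1)$.
\end{proof}

\section{Proofs of Section~\ref{sec:online}}

\subsection{Proof of Theorem~\ref{thm:stable}}\label{app:stable}
\begin{proof}
By Lemma~\ref{lem:weights}(ii) there are $O(N\ell)$ calls up to time $T$.
Consider a call at time $m$, with functions $w$ and $b$.
By Lemma~\ref{lem:weights}(i) and (iii),
\begin{equation}\label{eq:bonus}
w(z_t)\le u_t\ \text{ for }t\le m,\qquad b(z_t)\le2\alpha u_t\ \text{ for every $t$ up to the time of the next call}.
\end{equation}
Recall also that $\sum_{t\le T}u_t\lesssim N\ell$.

We work on $\Omega$ and argue by induction.
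Fix $n\le T$ and suppose that all calls at times before $n$ are stable.
Steps 1--3 draw consequences from this hypothesis.
Steps 4--6 show that a call at time $n$ is stable.

\emph{Step 1: the regret so far.}
Let $F_t=Q^*-\lQ_t$ and $f_t=V^*-\lV_t$, and let $b_t$ be the bonus of the call in force at step $t\le n$.
By \eqref{eq:stable}, $c+P_\gamma\lV_t\le Q^*+1\le2$.
The first inequality in \eqref{eq:calibrated} then gives $\lQ_t\ge c+P_\gamma\lV_t-6b_t$, that is, $F_t\le P_\gamma f_t+6b_t$.
Since $\pi_t=\pi[\lQ_t]$, we have $\pi_tF_t(s_t)=f_t(s_t)+\Delta_t$.
Hence (E1), $\Psi'\ge2$ and \eqref{eq:bonus} yield
\[
2\mathcal R_n\le\sum_{t\le n}\big(\Psi(f_t(s_t'))-\Psi(f_t(s_t))\big)+O(\alpha N\ell).
\]
The sum telescopes to $\sum_{k\le k_n}(\Psi(0)-\Psi(f_{t_k}(x_k)))$, up to $O(1)$ for each call and for the unfinished episode.
By \eqref{eq:stable}, $f_{t_k}=G_k-1/T$ on $S$.
By convexity, $\Psi(0)-\Psi(x)\le-22x$.
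Therefore
\begin{equation}\label{eq:step1}
\mathcal R_n+\sum_{k\le k_n}G_k(x_k)\lesssim\alpha N\ell\le M/N^2 .
\end{equation}

\emph{Step 2: the variation of the optimal values.}
Let $(F,f)$ be either $(-Q^*-\zeta,-V^*-\zeta)$ or $(-\zeta,-\zeta)$.
Then $F\le P_\gamma f$ by Assumption~\ref{as:scale}, and $\pi_tF(s_t)\ge f(s_t)-\Delta_t$ because $\KL\ge0$.
By (E1) and telescoping, the left-hand side of \eqref{eq:master} is $O(k_n+\mathcal R_n+\ell)$ for both pairs.
Their difference is $(-Q^*,-V^*)$, so
\begin{equation}\label{eq:step2}
\W_n^*\lesssim k_n+M\lesssim N^2M .
\end{equation}
In particular, the three quantities on the left of (E3) are $O(\sigma)$.

\emph{Step 3: accuracy at the initial states.}
We claim that
\begin{equation}\label{eq:step3}
\sum_{k\le k_n}(V^*-\lV)^+(x_k)\lesssim M
\end{equation}
for every call if $k_n\le M$, and otherwise for every calibrated call with $\nu=2$.
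The first case is immediate, since each term is at most $6$.

In the second case, let $b$ be the bonus of the call and put $X=\min\{5,c+P_\gamma\lV\}$.
Then $X\ge-3$ by \eqref{eq:calibrated}.
Fix $k\le M$, and let $b'$ and $\oQ'$ belong to the call in force at step $t_k$.
That call is stable and has $\nu=4$.
It is also earlier, so $b'\ge b$.
Thus
\[
\lQ\ge(1-b)X-2b\ge X-b(X+3)\ge X-b'(X+3)=\T_{b',3}\lQ .
\]
On the other hand, $\oQ'\le\T_{b',3}\oQ'+10/J$ by \eqref{eq:stable}.
Lemma~\ref{lem:comparison} gives $\lQ_{t_k}\le\oQ'\le\lQ+1/T$.
Hence $(V^*-\lV)^+\le G_k$ for every $k\le M$, and so $(V^*-\lV)^+\le g$.
By (E5), \eqref{eq:step1} and \eqref{eq:relations},
\[
\sum_{M<k\le k_n}g(x_k)\lesssim\frac KM\,\alpha N\ell+\ell\lesssim M .
\]
The first $M$ episodes contribute at most $6M$, which proves \eqref{eq:step3}.

\emph{Step 4: the reference function.}
Suppose that a call is made at time $n$ with reference $U$.
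We show that
\begin{equation}\label{eq:step4}
\W_n(U-V^*)\lesssim M .
\end{equation}
Up to and including the call at the end of episode $M$, we have $U=0$ and $k_n\le M$, so \eqref{eq:step2} applies.

Afterwards $U=\V[\oQ]\ge\lV$, where $\oQ$ and $\lV$ come from the previous call.
That call is stable and has $\nu=2$.
If $b$ is its bonus, \eqref{eq:stable} implies $\oQ\le c+P_\gamma U+7b+10/J$.
Apply Lemma~\ref{lem:energy} to the constant sequence $\oQ$.
The right-hand side is $O(M)$ by \eqref{eq:step3}, \eqref{eq:step1}, \eqref{eq:bonus} and \eqref{eq:relations}.

\emph{Step 5: the call is calibrated.}
For $V\in\mathcal V$ let $\theta=\theta_c+\psi(V)$.
Then $\inner{\theta}{\phi}=c+P_\gamma V$ and $|\theta|_{\Lambda_0}\le6$.
Since
\[
\Lambda_n(\hat\theta_n(V)-\theta)=\sum_{t\le n}u_t^{-1}\phi_t\,\varepsilon_t(V)-\Lambda_0\theta,
\]
we obtain from (E2), (E3) and \eqref{eq:step2} that
\[
|\hat\theta_n(V)-\theta|_{\Lambda_n}\le6+Z_n(V^*)+Z_n(V-V^*)\lesssim\sigma\big(1+\W_n(V-V^*)/M\big).
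\]
By (E4) and \eqref{eq:step4},
\[
\W_n(V-V^*)\le2\W_n(V-U)+2\W_n(U-V^*)\lesssim\mathcal E_n(V-U)+M .
\]
For large $C_0$ it follows that $|\hat\theta_n(V)-\theta|_{\Lambda_n}\le C_0\sigma(1+\mathcal E_n(V-U)/M)$.
Taking $V=V^j$ and applying the Cauchy--Schwarz inequality proves calibration.

\emph{Step 6: the call is stable.}
By \eqref{eq:calibrated}, Lemma~\ref{lem:energy} applies to the iterates with $e^j=2\kappa^jw+7b$.
The call is calibrated, and if it has $\nu=4$ then $k_n\le M$.
So \eqref{eq:step3} holds for it.
Using $V^j\ge\lV$, \eqref{eq:step1} and \eqref{eq:bonus}, we get
\[
\frac1J\sum_{j<J}\W_n(V^j-V^*)\lesssim M+\bar\kappa N\ell .
\]
Choosing $\vartheta=\psi(V^j-U)$ shows that $\mathcal E_n(V^j-U)\le\W_n(V^j-U)+100$.
Together with \eqref{eq:step4}, this gives an absolute constant $C_1$, independent of $C_0$, such that
\[
\bar\kappa\le C_1C_0\sigma\Big(1+\frac{\bar\kappa N\ell}M\Big)\le\frac{C_1}{C_0}(\alpha+\bar\kappa).
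\]
The second inequality uses $\alpha=C_0^2\sigma$ and $\alpha N\ell\le M$.
If $C_0\ge3C_1$, then $2\bar\kappa\le\alpha$.
This completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
\begin{proof}
By scaling we may take $B=1$.
The Bellman equation \eqref{eq:bellman} gives the identity
\[
c_t+\tau\KL(\pi_t|\mu)(s_t)=\Delta_t+V^*(s_t)-V^*(s_t')+\xi_t(Q^*)+\varepsilon_t(V^*).
\]
On $\Omega$ all calls up to time $T$ are stable, so \eqref{eq:step1} and \eqref{eq:step2} hold for every $n\le T$.
Summing the identity and using (E3), we obtain
\begin{equation}\label{eq:anytime}
\sum_{t\le n}\big(c_t+\tau\KL(\pi_t|\mu)(s_t)\big)-\sum_{k\le k_n}V^*(x_k)\lesssim\alpha N\ell=C_0^2N^2\ell^{3/2}\sqrt M .
\end{equation}
By \eqref{eq:params}, the left-hand side is therefore at most $C(N\sqrt K\ell^{3/2}+N^6\ell^3)$ for an absolute constant $C$.

An episode lasts more than $m$ steps with probability $\gamma^m\le e^{-m/H}$.
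So with probability at least $1-\delta/2$ all $K$ episodes end within $T$ steps.
On the intersection of this event with $\Omega$, inequality \eqref{eq:anytime} at the last step gives \eqref{eq:regret}.
The number of calls was bounded at the start of Appendix~\ref{app:stable}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ssp}}\label{app:ssp}
\begin{proof}
We keep the symbol $P_\gamma$ for the sub-probability kernel and take $\zeta=0$.
The features do not vanish because $c>0$, and $T\ge K$ because $c_{\min}\le1$.
Discounting was used only in Lemma~\ref{lem:comparison} and in bounding the total number of steps.

We first prove Lemma~\ref{lem:comparison} in this setting.
Let $\pi$ be greedy for $Q$, let $X=c+P_\gamma\V[Q]$, and define the sub-Markov operator
\[
\mathrm DF=(1-b)1_{\{X<5\}}P_\gamma(\pi F).
\]
Treating the cases $X<5$ and $X\ge5$ separately, the hypotheses of the lemma give
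\[
Q'-Q\le\mathrm D(Q'-Q)+\epsilon,\qquad Q+\nu\ge c_{\min}\mathrm D1+\mathrm D(Q+\nu).
\]
Iterating the second inequality and using $\|Q+\nu\|\le9$ yields $\sum_{i\ge1}\mathrm D^i1\le18/c_{\min}$.
Iterating the first then yields $Q'-Q\le19\epsilon/c_{\min}=H\epsilon$.

Consequently \eqref{eq:anytime} holds on $\Omega$ for all $n\le T$.
If step $T$ were played, it would give $c_{\min}T\le K+C(N\sqrt K\ell^{3/2}+N^6\ell^3)$, contrary to the choice of $T$.
Hence the $K$ episodes end earlier, and \eqref{eq:anytime} at the last step gives \eqref{eq:regret}.
\end{proof}

\end{document}
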